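\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Win}{\langle\!\langle A\rangle\!\rangle^{=1}}
\newcommand{\coin}{\mathtt{coin}}
\newcommand{\word}{\mathtt{word}}
\newcommand{\tank}{\mathtt{tank}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\Home}{\mathsf{Home}}
\newcommand{\Wait}{\mathsf{Wait}}
\newcommand{\Flush}{\mathsf{Flush}}
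\newcommand{\Read}{\mathsf{Read}}

\title{Stochastic B\"uchi Games on Channel Systems\\
with Equally Likely Losses and Duplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic games on channel systems in which, at every step, each
message is lost with probability $\lambda\in(0,\frac12)$ and duplicated with
the same probability. Decidability is governed by the \emph{load} of the
system, that is, the largest net number of messages sent per step along a
cycle of its control graph. If the load is at most $\lambda$, the arena has a
finite attractor and almost-sure generalized B\"uchi games are decidable. For
every $\varepsilon>0$, almost-sure reachability is undecidable for systems of
load at most $\lambda+\varepsilon$. For rational $\lambda$, this holds without
guards and with the adversary as the only player. For arbitrary $\lambda$, it
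holds for deterministic systems with regular guards, for which the
finite-attractor property is undecidable as well.
\end{abstract}

\section{Introduction}

In a stochastic game on a channel system, Alice and Bob drive a finite control
that sends and receives messages over unbounded fifo channels, while random
faults alter the messages in transit. In the usual model, each message is lost
with probability $\lambda$ and duplicated with probability $\lambda'$ at every
step. The basic qualitative question is whether Alice can achieve her objective
with probability one, whatever Bob does.

Bertrand and Schnoebelen~\cite{BS13} solved this question for generalized
B\"uchi objectives whenever the arena has a finite attractor. This is so for
every channel system when $\lambda'<\lambda$, since long channel contents then
tend to shrink. Their solution depends on which faults are possible, and not on
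the values of the fault rates.

In this paper we ask what happens when the two faults are equally likely,
$\lambda=\lambda'$. We call this the \emph{critical} case. The possible runs are
the same as for $0<\lambda'<\lambda$, so the underlying transition system is
still well-structured. But the faults now preserve the expected length of the
channels, and whether the channels keep returning to the empty state depends on
how fast the system sends. We measure this by the \emph{load}: the maximum, over
the cycles of the control graph, of the number of sends minus the number of
receives, divided by the length of the cycle.

\paragraph{Our contributions.}
Fix $\lambda=\lambda'\in(0,\frac12)$. We show that $\lambda$ is exactly the
largest bound on the load under which the games of~\cite{BS13} are decidable.

First, every system of load at most $\lambda$ has a finite attractor, although
the expected length of its channels may tend to infinity. The algorithm
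of~\cite{BS13} therefore applies to it (Theorem~\ref{th-load}).

Our main result is that, for rational $\lambda$ and any $\varepsilon>0$,
almost-sure reachability of a control location is undecidable for load at most
$\lambda+\varepsilon$. This holds for ordinary channel systems, with no guards
or emptiness tests, and with Bob as the only player (Theorem~\ref{th-free}). The
reduction keeps one channel exactly at the threshold of recurrence. Bob can
raise its sending rate by winning bets on a probabilistic automaton. Without
guards he cannot be prevented from interfering with the random choices of this
automaton, so we arrange that interfering never pays in expectation.

Finally, with the regular guards allowed in~\cite{BS13}, undecidability for load
at most $\lambda+\varepsilon$ holds for every real $\lambda\in(0,\frac12)$ and
for deterministic systems, that is, for Markov chains. The same reduction shows
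that one cannot decide whether such a system has a finite attractor
(Theorem~\ref{th-det}).

\paragraph{Related work on faulty channels.}
Abdulla \emph{et al.}~\cite{ABRS05} proved qualitative model checking decidable
for channel systems seen as Markov chains, allowing duplications that are less
likely than losses. Baier \emph{et al.}~\cite{BBS06} derived the finite attractor
from a uniformly negative drift, which is absent in the critical case. For pure
losses, there are positive results for one player~\cite{BBS07,BBBFV}, for
turn-based games~\cite{ABAMS08,ACMS14} and for concurrent games~\cite{SNLA24}.
Some problems are undecidable already for pure losses, such as B\"uchi objectives
with positive probability~\cite{BBS07} and the value-1 problem~\cite{BBBFV}. Our
negative results concern almost-sure reachability, which is decidable whenever
$\lambda'<\lambda$. We know of no earlier work on the critical case.

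\paragraph{Related work on the methods.}
A critical branching process with independent, identically distributed
immigration passes from recurrence to transience when the mean immigration
exceeds half the offspring variance~\cite{Pak71,Zub72}.
Theorem~\ref{th-load} adapts this classical threshold to adversarial control,
using Lyapunov functions in the manner of Lamperti~\cite{Lam60}. Finkel, Haddad
and Ye~\cite{FHY23} encode undecidable problems into recurrence to show that
decisiveness is undecidable. Their models have reliable counters, with zero
tests or state-dependent weights. We start instead from the theorem of Condon
and Lipton on probabilistic automata~\cite{CL89}. We also borrow von Neumann's
method for obtaining fair bits~\cite{vN51} and the handshake of the alternating
bit protocol~\cite{BSW69}.

\paragraph{Outline of the paper.}
Section~\ref{sec-prelim} fixes the model and recalls the results we use.
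Section~\ref{sec-load} treats systems of small load. Sections~\ref{sec-free}
and~\ref{sec-det} contain the two reductions. Two estimates on branching
processes are proved in the Appendix.

\section{Games on critical channel systems}
\label{sec-prelim}

We use the model of~\cite{BS13}. A \emph{channel system} $S$ has finitely many
locations, channels, message letters and rules. A \emph{configuration} consists
of a location and a word for each channel. A rule leads from a location to a
location, and carries a guard and an operation. The \emph{guard} requires the
content of each channel to lie in a given regular language. The operation is a
send $\mathtt{ch}!a$, which appends $a$ to channel $\mathtt{ch}$, or a receive
$\mathtt{ch}?a$, which requires $a$ at the head of $\mathtt{ch}$ and removes it,
or the internal action $\surd$.

Every configuration must have an enabled rule. We call $S$ \emph{deterministic}
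if it always has exactly one, and \emph{guard-free} if all guards are trivial.
A \emph{region} is a finite union of sets, each given by a location and one
regular language per channel.

\begin{definition}
The \emph{load} of $S$ is the maximum of $(n_!-n_?)/n$ over the cycles of the
graph formed by its locations and rules, where the cycle has $n$ rules, of which
$n_!$ are sends and $n_?$ are receives.
\end{definition}

\paragraph{Faults and strategies.}
The configurations are partitioned into two regions, owned by Alice and Bob. In
one \emph{step}, the owner of the current configuration fires an enabled rule,
and a \emph{round of faults} follows. In this round each message, independently,
is erased with probability $\lambda$, is replaced by two adjacent copies with
probability $\lambda'$, and is otherwise left alone. From now on,
\[
0<\lambda=\lambda'<\tfrac12 .
\]
Strategies are pure and may depend on the whole history. We write $\F_t$ for the
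history up to time $t$, so the rule fired at step $t$ is $\F_t$-measurable.

\paragraph{Game objectives.}
For regions $R_1,\dots,R_r$, the set $\Win\bigwedge_i\Box\Diamond R_i$ consists
of the configurations from which Alice has a strategy such that, against every
strategy of Bob, almost surely each $R_i$ is visited infinitely often. In our
reductions there is a location $\goal$ whose only rule is an internal self-loop.
Reachability $\Diamond\goal$ is then the B\"uchi objective $\Box\Diamond\goal$.

\paragraph{Finite attractor.}
A \emph{finite attractor} is a finite set of configurations that is almost
surely visited infinitely often, from every configuration and under all
strategies.

\begin{theorem}[{\cite[Theorem~4.5]{BS13}}]
\label{th-BS}
If the arena of $S$ has a finite attractor, then
$\Win\bigwedge_i\Box\Diamond R_i$ is a region, computable from $S$, the
partition and the regions $R_i$.
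\end{theorem}

Let $F_0$ be the set of configurations in which all channels are empty.

\begin{fact}
\label{fact-zero}
Let $X_t$ be the number of messages at time $t$ in a fixed set of channels.
Almost surely, $\liminf X_t<\infty$ implies that $X_t=0$ infinitely often. In
particular, there is a finite attractor if and only if $F_0$ is one.
\end{fact}

Indeed, if $X_t\le n$ then $X_{t+1}=0$ with conditional probability at least
$\lambda^{n+1}$, and the conditional Borel--Cantelli lemma applies. We refer
to~\cite{Dur19} for this lemma and the other standard probabilistic tools.

\paragraph{Families of messages.}
The descendants of a message are adjacent in its channel, and form a
Galton--Watson tree with generating function
\[
f(z)=\lambda+(1-2\lambda)z+\lambda z^2=z+\lambda(1-z)^2 .
\]
We may draw these trees in advance, independently for all messages that are
initially present or are sent. A receive then cuts off a subtree.

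Let $Z_t$ be the number of descendants of $n$ messages after $t$ rounds, in the
absence of receives. It is a martingale with mean $n$ and variance
$2\lambda nt$. Kolmogorov's maximal inequality gives
\begin{equation}
\label{eq-max}
\PR\bigl(Z_t<n/2\text{ for some }t\le T\bigr)\le 8\lambda T/n\le 4T/n .
\end{equation}
For $n=1$, put $p_t=\PR(Z_t=0)=f^t(0)$, where $f^t$ is the $t$-th iterate. The
theorems of Kolmogorov and Yaglom~\cite[Section~I.9]{AN72} state that, as
$t\to\infty$ and for fixed $x>0$,
\begin{equation}
\label{eq-KY}
1-p_t\sim\frac1{\lambda t},
\qquad
\PR(Z_t\ge xt)\sim\frac{e^{-x/\lambda}}{\lambda t}.
\end{equation}

\paragraph{Probabilistic automata.}
A \emph{coin automaton} $\A$ is a complete deterministic finite automaton over
an alphabet $\Sigma\times\{0,1\}$, with an absorbing state $\top$. For
$w=a_1\cdots a_j\in\Sigma^*$, let $\acc(w)$ be the probability that
$(a_1,e_1)\cdots(a_j,e_j)$ leads to $\top$ when the $e_i$ are independent fair
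bits. Put $\val(\A)=\sup_w\acc(w)$. A word is \emph{stutter-free} if it is
nonempty and has no two equal consecutive letters.

\begin{theorem}[Condon and Lipton~\cite{CL89}]
\label{th-CL}
Fix a rational $\eta\in(0,\frac12)$. From a two-counter machine $\M$ one can
compute a coin automaton $\A$ with the following properties. If $\M$ halts, then
$\acc(w)>1-\eta$ for some stutter-free $w$. Otherwise $\val(\A)\le\eta$.
\end{theorem}

This gap is proved in~\cite[Theorem~1 and Section~4]{Rot24} for probabilistic
automata with one initial state and transition probabilities in
$\{0,\frac12,1\}$. To obtain the form above, let the bit select the successor
state, add an end marker leading to $\top$ or to a rejecting sink, and provide
two interchangeable copies of each letter.

\section{Solving games of small load}
\label{sec-load}

\begin{theorem}[Decidability up to load $\lambda$]
\label{th-load}
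Let $\lambda=\lambda'\in(0,\frac12)$. If $S$ has load at most $\lambda$, then
$F_0$ is a finite attractor. Hence $\Win\bigwedge_i\Box\Diamond R_i$ is a
computable region for all regions $R_1,\dots,R_r$.
\end{theorem}

We derive this from a drift criterion that also serves in both reductions. Fix
an initial configuration, strategies and a set of channels. Let $X_t$ be the
number of messages in these channels at time $t$, and let $\xi_t\in\{-1,0,1\}$
be the effect on this number of the rule fired at step $t$. We group the steps
into \emph{frames} of $s\ge1$ consecutive steps.

\begin{lemma}[Drift criterion]
\label{lem-drift}
Let $h_n$ be $\F_{ns}$-measurable with $|h_n|\le C$ for all $n$, and let
\[
d_n=\frac1s\,\E\bigl[\xi_{ns}+\dots+\xi_{(n+1)s-1}+h_{n+1}-h_n\bigm|\F_{ns}\bigr].
\]
\begin{enumerate}
\item If always $d_n\le\lambda$, then almost surely $X_t=0$ infinitely often.
\item If always $d_n\ge m$, where $m>\lambda$, and $X_0$ is large enough in terms
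of $\lambda,m,s,C$, then $\PR(X_t>0\text{ for all }t)\ge\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce to $s=1$. Let $\mu=\lambda$ in case~1 and $\mu=m$ in case~2. For
$ns\le t<(n+1)s$, put
\[
h'_t=\E\bigl[\xi_t+\dots+\xi_{(n+1)s-1}+h_{n+1}\bigm|\F_t\bigr]-\mu\,((n+1)s-t).
\]
This process is bounded. The drift $\E[\xi_t+h'_{t+1}-h'_t\mid\F_t]$ equals
$\mu$, except at the last step of a frame, where it equals
$\mu+s\,\E[d_{n+1}-\mu\mid\F_t]$. So $h'$ satisfies the hypothesis with $s=1$.

Assume now $s=1$, and let $Y_t=X_t+h_t+C+3\ge3$. Condition on $\F_t$, and write
$y=Y_t$ and $\Delta=Y_{t+1}-Y_t$. Then $\Delta$ is the sum of the bounded term
$\xi_t+h_{t+1}-h_t$ and of $X_t+\xi_t=y+O(1)$ independent variables in
$\{-1,0,1\}$, each of mean $0$ and variance $2\lambda$. Therefore
\[
\E\Delta=d_t,\qquad
\E\Delta^2=2\lambda y+O(y^{1/2}),\qquad
\E|\Delta|^3=O(y^{3/2}).
\]
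Moreover $|\Delta|=O(y)$, and $\PR(|\Delta|>y/2)$ is exponentially small in $y$
by Hoeffding's inequality. Let $V$ be smooth on $[3,\infty)$ with
$V^{(j)}(y)=O(y^{-j-\theta})$ for $j=1,2,3$, where $\theta\ge0$. Taylor's formula
gives
\begin{equation}
\label{eq-taylor}
\E V(y+\Delta)-V(y)=d_tV'(y)+\lambda yV''(y)+O(y^{-3/2-\theta}).
\end{equation}

In case~1, take $V(y)=\sqrt{\log y}$ and $\theta=0$. The right-hand side
of~\eqref{eq-taylor} is at most
\[
-\frac{\lambda}{4y(\log y)^{3/2}}+O(y^{-3/2}),
\]
which is negative when $y$ exceeds some $y_0$. Thus $V(Y_t)$, started at any
time and stopped when $Y_t\le y_0$, is a nonnegative supermartingale. It
converges almost surely, so $\PR(Y_t\to\infty)=0$. Fact~\ref{fact-zero}
concludes.

In case~2, take $V(y)=y^{-\theta}$ with $0<\theta<m/\lambda-1$. The right-hand
side of~\eqref{eq-taylor} is at most
\[
-\theta\bigl(m-\lambda(1+\theta)\bigr)y^{-1-\theta}+O(y^{-3/2-\theta}),
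\]
which is negative when $y$ exceeds some $y_0\ge2C+3$. By optional stopping, the
probability that $Y_t\le y_0$ for some $t$ is at most $(y_0/Y_0)^\theta$.
Finally, $Y_t>y_0$ implies $X_t>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-load}]
Give weight $1-\lambda$ to sends, $-1-\lambda$ to receives and $-\lambda$ to
internal rules. No cycle has positive weight, so the maximal weight $h(q)$ of a
finite path from location $q$ is finite. A rule from $q$ to $q'$ with effect
$\xi$ satisfies $\xi+h(q')-h(q)\le\lambda$. Lemma~\ref{lem-drift}(1), applied to
all channels with $s=1$, shows that $F_0$ is an attractor.
Theorem~\ref{th-BS} gives the rest.
\end{proof}

\begin{remark}[On the value of the fault rate]
Consider a system made of one cycle, with $j$ sends and $s-j$ internal rules. By
Lemma~\ref{lem-drift}, it has a finite attractor if and only if $j/s\le\lambda$.
In the critical case, qualitative properties thus depend on the numerical value
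of $\lambda$.
\end{remark}

Lemma~\ref{lem-drift}(2) needs a surplus in every frame. In the next section the
surplus arrives at irregular times, so we need a second criterion. It is proved
in the Appendix.

\begin{lemma}[Irregular schedules]
\label{lem-schedule}
Let $(\xi_t)$ be a fixed sequence in $\{-1,0,1\}$ such that
$\sum_{j<t}\xi_j=mt+O(t^\beta)$, where $m>\lambda$ and $0<\beta<1$. Start a
channel with $x$ messages, and apply an operation of effect $\xi_t$ at each step
$t$, until the first time $\tau$ at which the channel is empty. Then
$\PR(\tau<\infty)\to0$ as $x\to\infty$.
\end{lemma}

\section{Undecidability without guards}
\label{sec-free}

\begin{theorem}[One player, no guards]
\label{th-free}
Fix a rational $\lambda=\lambda'\in(0,\frac12)$ and $\varepsilon>0$. From a
two-counter machine $\M$ one can compute a guard-free system $S$, with three
channels and load at most $\lambda+\varepsilon$, and a configuration
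$c_0\in F_0$, such that, when Bob owns all configurations,
\[
c_0\in\Win\Diamond\goal\iff\M\text{ does not halt}.
\]
\end{theorem}

Fix an integer $s\ge\max(10,2/\varepsilon)$, and let $\A$ be given by
Theorem~\ref{th-CL} with $\eta=\frac14$. We first build a system $\Pi$ whose
rules carry rewards. Bob can expect only a bounded total reward in $\Pi$ if $\M$
does not halt (Proposition~\ref{prop-sound}), and he can earn rewards at a
positive rate if it halts (Proposition~\ref{prop-complete}). We then convert
rewards into messages.

\subsection{A protocol with rewards}

The system $\Pi$ has a channel $\word$ for letters of $\Sigma$ and a channel
$\coin$ for the letters $0$ and $1$. A \emph{move} of $\Pi$ consists of one rule
followed by $s$ rounds of faults. We use the rational constants
\[
p=p_s,\qquad b=\frac{p}{1-p},\qquad K=\frac{2}{(1-p)^2}.
\]

In the location $\Home$, Bob may use any of $\word!a$, $\word?a$, $\coin?1$ and
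$\surd$, with reward $0$, and remain there. He may also start a \emph{session} by
firing $\coin!0$, with reward $Kb-1$. This leads to the first of five modes. Each
mode has a \emph{preferred} rule of reward $0$, and a \emph{default} rule that is
always enabled.
\begin{center}
\begin{tabular}{l|l|l|c}
mode & preferred rule & default rule & reward of default\\\hline
$\Wait_0$  & $\coin?0$, go to $\Flush_0$ & $\coin!0$, stay & $-K$\\
$\Flush_0$ & $\coin?0$, stay & $\coin!1$, go to $\Wait_1$ & $Kb$\\
$\Wait_1$  & $\coin?1$, go to $\Read$ & $\coin!1$, stay & $-K$\\
$\Read$    & $\word?a$ (any $a$), go to $\Flush_1$ & $\surd$, go to $\Home$ & $2$ or $0$\\
$\Flush_1$ & $\coin?1$, stay & $\coin!0$, go to $\Wait_0$ & $Kb$
\end{tabular}
\end{center}
One pass through these modes is a \emph{lap}. The default rule of $\Wait_\gamma$
is a \emph{retransmission} of $\gamma$.

During a session the location also stores a state of $\A$, the last letter of
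$\Sigma$ fed to $\A$ (if any), and two bits $e_0,e_1$. All of these are reset
when the session starts. The bit $e_\gamma$ records whether $\gamma$ has been
retransmitted in the current lap. The lap is \emph{useful} if $e_0\ne e_1$ in
mode $\Read$. When $\Read$ receives $a$ in a useful lap, and $a$ differs from the
last letter fed, the pair $(a,e_0)$ is fed to $\A$. The default rule of $\Read$
ends the session. Its reward is $2$ if $\A$ is in state $\top$, and $0$
otherwise.

Thus a session costs a fee of $1$ and may win a prize of $2$. The multiples of
$K$ serve only to discipline Bob's use of $\coin$.

We start in $\Home$ with empty channels. By induction, the content of $\coin$
satisfies the following invariant, where $\bar\gamma=1-\gamma$:
\begin{equation}
\label{eq-inv}
1^*\text{ in }\Home\text{ and }\Read,\qquad
\gamma^*\text{ in }\Flush_\gamma,\qquad
\bar\gamma^{\,*}\gamma^*\text{ in }\Wait_\gamma .
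\end{equation}
We only consider configurations that satisfy it.

The next lemma, proved in the Appendix, bounds the time needed to empty the
channels.

\begin{lemma}[Draining]
\label{lem-drain}
Let $\theta=1/(2s)$. Suppose that a set of channels holds $y$ messages, and that
each move receives one message from these channels until they are empty. The
number $\tau$ of moves needed satisfies $\E\tau^{1+\theta}\le4y^{1+\theta}$.
\end{lemma}

\subsection{Honest sessions}

Bob plays \emph{honestly} if he takes the preferred rule whenever it is enabled.
This determines his move in every configuration of a session. Let $G(u)$ be the
probability that $\A$ reaches $\top$ in an honest session started with $\coin$
empty and $u$ in $\word$.

\begin{lemma}
\label{lem-honest}
We have $G(u)\le\val(\A)$ for every $u$, and $\sup_uG(u)\ge\acc(w)$ for every
stutter-free $w$.
\end{lemma}

\begin{proof}
Let the session go on forever, by letting $\Read$ pass to $\Flush_1$ with an
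internal action when $\word$ is empty. This does not change what is fed to $\A$,
because nothing is sent on $\word$ during a session.

In honest play, every send on $\coin$ finds this channel empty. Hence the number
$N_{i,\gamma}$ of retransmissions of $\gamma$ in lap $i$ satisfies
\[
\PR(N_{i,\gamma}=n)=p^n(1-p),\qquad \E N_{i,\gamma}=b .
\]
The size of the family that ends the wait is independent of the number of failed
attempts before it. It follows that the $N_{i,\gamma}$ and the times spent in the
$\Flush$ modes are all independent. These times are finite by
Lemma~\ref{lem-drain}, and almost surely infinitely many laps are useful.

Condition on the unordered pairs $\{N_{i,0},N_{i,1}\}$, on the times spent in the
$\Flush$ modes, and on the family trees of the messages of $u$. This determines
the times of the visits to $\Read$, the letters received, and which laps are
useful. So it determines the word $v\in\Sigma^*$ fed to $\A$, which has length at
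most $|u|$. In each useful lap, exactly one of $N_{i,0},N_{i,1}$ is zero. By
symmetry, the bits $e_0$ of the useful laps are conditionally independent and
fair. Hence
\[
G(u)=\E[\acc(v)]\le\val(\A).
\]

Now let $w=a_1\cdots a_j$ be stutter-free, and let $\delta>0$. We choose
$u=a_1^{n_1}\cdots a_j^{n_j}$ block by block. Given $n_1,\dots,n_{i-1}$, the
trees of the first $i-1$ blocks are almost surely finite. So there is $t_i$ such
that, with probability at least $1-\delta$, some useful lap visits $\Read$ after
these trees have died out and within the first $t_i$ moves. Choose $n_i$ so that,
with probability at least $1-\delta$, more than $t_i$ trees of block $i$ are alive
after $t_i$ moves. Receives touch at most $t_i$ of these trees in that time. When
both events occur, a message of block $i$ is therefore received in a useful lap.

If this happens for all $i$, then $v=w$. Thus $G(u)\ge(1-2j\delta)\acc(w)$.
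\end{proof}

\subsection{Soundness of the protocol}

Bob can take a default rule while the preferred one is enabled. In this way he
can choose the bits, or wait for unwanted letters of $\word$ to disappear. We
show that the rewards make this unprofitable.

\begin{proposition}[Soundness]
\label{prop-sound}
If $\val(\A)\le\frac12$, there is a bounded function $h$ on configurations of
$\Pi$ such that
\[
r+\E h(c')\le h(c)
\]
for every configuration $c$ and every rule enabled in $c$. Here $r$ is the reward
of the rule and $c'$ is the configuration after the move.
\end{proposition}

\begin{proof}
Write $r=Kr_0+r_1$. The part $r_0$ is $b$ for a rule that enters $\Wait_\gamma$
from elsewhere, $-1$ for a retransmission, and $0$ otherwise. The part $r_1$ is
$-1$ for starting a session, $2$ for ending it in state $\top$, and $0$
otherwise. Say that a move \emph{cheats} if it starts a session with $\coin$
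nonempty, or if it takes the default rule of a $\Wait$ or $\Flush$ mode while the
preferred rule is enabled.

Put $\varphi(c)=0$ outside the $\Wait$ modes. In $\Wait_\gamma$, put
\[
\varphi(c)=
\begin{cases}
0 & \text{if the content of $\coin$ starts with $\gamma$,}\\
-1 & \text{if it contains $\gamma$ but does not start with $\gamma$,}\\
-(1+b) & \text{if it does not contain $\gamma$.}
\end{cases}
\]
We bound the slack $\sigma=\varphi(c)-r_0-\E\varphi(c')$ from below, using
$p(1+b)=b$.
\begin{itemize}
\item Suppose that the move enters $\Wait_\gamma$ from elsewhere.
By~\eqref{eq-inv}, $\coin$ holds $\bar\gamma^{\,i}$ for some $i$, and the move
cheats exactly when $i\ge1$. The new message dies out with probability $p$, and
the old ones all die out with probability $p^i$. So
$\E\varphi(c')=-p(1+b)-(1-p)(1-p^i)$, and $\sigma=(1-p)(1-p^i)$.
\item Suppose that the move retransmits $\gamma$ and $\coin$ contains no
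$\gamma$. The move does not cheat. Also $\E\varphi(c')\le-p(1+b)=-b$, so
$\sigma\ge0$.
\item Suppose that the move retransmits $\gamma$ and $\coin$ contains $\gamma$.
Then $\sigma\ge\varphi(c)+1$. This bound is $1$ if the move cheats, and $0$
otherwise.
\item For every other move, $r_0=\varphi(c)=\varphi(c')=0$.
\end{itemize}
Thus $\sigma\ge0$ for all moves, and $K\sigma\ge K(1-p)^2=2$ for cheating moves.

For a configuration $c$ inside a session, let $g(c)$ be the probability that,
under honest play from $c$, the automaton is in $\top$ now or later in this
session. Put $g=0$ in $\Home$, and let $h=2g+K\varphi$. The claimed inequality
becomes
\begin{equation}
\label{eq-gain}
r_1+2\,\E g(c')-2g(c)\le K\sigma .
\end{equation}
For a cheating move we have $r_1\le0$, so the left-hand side is at most $2$
and~\eqref{eq-gain} holds. For all other moves, the left-hand side is at
most~$0$:
\begin{itemize}
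\item for a move that stays in $\Home$, it is $0$;
\item for a start with $\coin$ empty and $u$ in $\word$, it is $2G(u)-1\le0$ by
Lemma~\ref{lem-honest};
\item for a move that ends a session, honestly or not, $r_1\le2g(c)$ and
$g(c')=0$;
\item the remaining moves are honest and stay inside the session, so $r_1=0$ and
$\E g(c')=g(c)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Completeness of the protocol}

\begin{proposition}[Completeness]
\label{prop-complete}
Suppose that $\acc(w)>\frac12$ for some stutter-free $w$. Then there are
$\rho>0$, $\beta\in(0,1)$ and a strategy of Bob, from $\Home$ with empty
channels, under which the total reward of the first $n$ moves is almost surely
$\rho n+O(n^\beta)$. The implied constant may depend on the run.
\end{proposition}

\begin{proof}
By the proof of Lemma~\ref{lem-honest}, there is a nonempty $u$ with
$G(u)>\frac12$. Choose $J$ such that the honest session on $u$ reaches $\top$
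within $J-1$ laps with probability $G'>\frac12$. Bob repeats the following
\emph{trial} forever.
\begin{enumerate}
\item He sends the letters of $u$ on $\word$.
\item If $\word$ now holds exactly $u$, he plays one session. He plays honestly,
except that he ends the session at the $J$-th visit to $\Read$ if it has not
ended before.
\item In $\Home$, he receives messages until both channels are empty.
\end{enumerate}
Let $D$ be the number of moves of a trial and $R$ its total reward.

A session takes place with some probability $\pi>0$, because it is possible that
no fault occurs in part~1. The session has at most $2J$ stays in a $\Wait$ mode.
Each of them contributes $K(b-N)$, where the number $N$ of retransmissions has
conditional mean $b$. Hence $\E R=\pi(2G'-1)>0$.

We next show that $\E D^{1+\theta}<\infty$ for $\theta=1/(2s)$. Part~2 lasts at
most the number $D^*$ of moves that the unending honest session takes to complete
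$J$ laps. This is a finite sum of constants, geometric variables, and draining
times from at most $8^s$ messages. So $\E(D^*)^{1+\theta}<\infty$ by
Lemma~\ref{lem-drain}.

After part~2, $\coin$ holds at most $8^s$ messages. The channel $\word$ holds at
most $\max_{t\le sD^*}Z_t$ messages, where $Z_t$ counts generation $t$ in the
trees of $u$. These trees are independent of $D^*$. By Doob's inequality, the
second moment of this maximum is at most $4(|u|^2+2\lambda|u|s\,\E D^*)$. If
part~2 is skipped, the number of messages is bounded. In both cases
Lemma~\ref{lem-drain} shows that part~3 has a finite moment of order $1+\theta$.

The pairs $(D_i,R_i)$ of the successive trials are independent and identically
distributed, and $|R_i|=O(D_i)$. Put $\rho=\E R/\E D$ and $\beta=1/(1+\theta)$.
The Marcinkiewicz--Zygmund strong law and the Borel--Cantelli lemma give, almost
surely,
\[
\sum_{i\le k}(R_i-\rho D_i)=o(k^\beta)
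\qquad\text{and}\qquad
D_k=o(k^\beta).
\]
The first $n$ moves consist of $k\le n$ complete trials and part of the next one.
The claim follows.
\end{proof}

\subsection{From rewards to messages}

\begin{proof}[Proof of Theorem~\ref{th-free}]
Let $B$ be the largest absolute value of a reward of $\Pi$. The system $S$ has a
third channel $\tank$. Its locations store a location of $\Pi$ and a
\emph{carry} $x\in[0,1)$. A rule of $\Pi$ with reward $r$ is simulated by a frame
of $s$ steps.
\begin{enumerate}
\item The first step fires the rule. It writes $x+\lambda s+1+r/B$ as $k+x'$,
with $k$ an integer and $x'\in[0,1)$, and takes $x'$ as the new carry.
\item The next $s-2$ steps are $k$ sends of a fixed letter on $\tank$, followed
by internal steps. This is possible because $0\le k<\lambda s+3\le s-2$.
\item The last step either receives this letter from $\tank$ and leads to the
next frame, or is an internal step to $\goal$.
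\end{enumerate}
Let $c_0$ be $\Home$ with carry $0$ and empty channels.

Since $\lambda$ and the rewards are rational, the carry ranges over a finite set.
The system is guard-free, and every location has a send or an internal rule. A
frame that does not lead to $\goal$ has net effect
\begin{equation}
\label{eq-frame}
k-1=\lambda s+r/B+x-x'
\end{equation}
on $\tank$, and it sends at most one other message. The carries cancel along a
cycle, so the load is at most $\lambda+2/s\le\lambda+\varepsilon$.

\emph{Suppose that $\M$ does not halt.} Take $h$ from
Proposition~\ref{prop-sound}, and fix any strategy of Bob in $S$. If frame $n$
starts in configuration $c$ of $\Pi$ with carry $x$, put $h_n=h(c)/B+x$. Once
$\goal$ is reached, put $h_n=-1-\sup|h|/B$. This value compensates for the
receive that is missing in the frame leading to $\goal$.

By~\eqref{eq-frame} and Proposition~\ref{prop-sound}, the channel $\tank$
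satisfies $d_n\le\lambda$ for all $n$. By Lemma~\ref{lem-drift}(1), it is almost
surely empty infinitely often. Each time, with probability at least $\lambda^s$,
every message sent on it during the rest of the frame is lost at once. Bob must
then move to $\goal$. So $\goal$ is reached almost surely.

\emph{Suppose that $\M$ halts.} Bob first plays $\surd$ in $\Home$ for a number
of frames. In these frames $k\ge1$, and it is possible that all messages are
duplicated at every step. So for every $y$ he reaches, with positive probability,
the start of a frame in $\Home$ with $\coin$ and $\word$ empty and at least $y$
messages in $\tank$.

From there he follows Proposition~\ref{prop-complete}, and ends each frame with
a receive whenever he can. The resulting schedule $(\xi_t)$ of intended
operations on $\tank$ is a function of the initial carry and of the faults on the
other two channels. It is thus independent of the faults on $\tank$.
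By~\eqref{eq-frame}, almost surely
\[
\sum_{j<t}\xi_j=\Bigl(\lambda+\frac{\rho}{sB}\Bigr)t+O(t^\beta).
\]
We condition on the schedule, apply Lemma~\ref{lem-schedule}, and use dominated
convergence. For each of the finitely many initial carries, the probability that
$\tank$ ever becomes empty tends to $0$ as $y\to\infty$. For large $y$, Bob
therefore avoids $\goal$ with positive probability.
\end{proof}

\begin{remark}[On finite-memory strategies]
For pure losses, restricting the players to finite memory makes parity objectives
decidable~\cite{BBS07,ACMS14}. This restriction does not help here. When a single
player has finitely many moves in each configuration, a memoryless strategy
attains the minimal reachability probability~\cite[Lemma~2.5]{BBBFV}. So
Theorem~\ref{th-free} remains true if Bob must use a memoryless or a
finite-memory strategy.
\end{remark}

\section{Undecidability without players}
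\label{sec-det}

\begin{theorem}[Deterministic systems with regular guards]
\label{th-det}
Fix a real $\lambda=\lambda'\in(0,\frac12)$ and $\varepsilon>0$. From a
two-counter machine $\M$ one can compute a deterministic system $S$ with regular
guards, two channels and load at most $\lambda+\varepsilon$, and a configuration
$c_0\in F_0$, such that the following are equivalent:
\begin{enumerate}
\item $\M$ halts;
\item $\goal$ is reached almost surely from $c_0$;
\item the arena of $S$ has a finite attractor.
\end{enumerate}
\end{theorem}

Here the faults do Bob's work. If all letters are sent in turn on a channel that
is never read, then every stutter-free word eventually appears at its head, with
each letter repeated many times. A guard can run $\A$ on this word, taking its
random bits from the lengths of the blocks. Short blocks give biased bits, and
these biases could add up along a word. We deal with this first.

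\subsection{Sampling an automaton with a guard}

Put $\chi(n)=n\bmod2$ if $\lambda\le\frac13$, and
$\chi(n)=\lfloor n/2\rfloor\bmod2$ if $\lambda>\frac13$. With this choice, the
bias of a block is at most the probability that it dies out.

\begin{lemma}
\label{lem-bias}
There is $k\ge1$, depending only on $\lambda$, such that the number $Z$ of
descendants of $n$ messages after $k$ rounds satisfies
$|\PR(\chi(Z+e)=0)-\frac12|\le p_k^n$ for all integers $n\ge1$ and $e\ge0$.
\end{lemma}

\begin{proof}
The left-hand side is $\frac12|\E(-1)^{\chi(Z+e)}|$. If $\lambda>\frac13$, take
$k=1$. Since $(-1)^{\chi(z)}$ is the real part of $(1-\mathrm i)\mathrm i^z$, the
left-hand side is at most $|f(\mathrm i)|^n=(1-2\lambda)^n\le\lambda^n=p_1^n$.

If $\lambda\le\frac13$, the left-hand side is $\frac12|f^k(-1)|^n$, so it
suffices to obtain $0\le f^k(-1)\le f^k(0)$. For $\lambda\ge\frac14$ take $k=1$,
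since $f(-1)=4\lambda-1\in[0,\lambda]$. For $\lambda<\frac14$, the function $f$
is increasing on $[-1,1]$, and $f(z)\ge z+\lambda$ for $z\le0$. Hence
$k=\lceil1/\lambda\rceil$ works.
\end{proof}

Fix this $k$. Every word factors uniquely into \emph{blocks}, as
$a_1^{n_1}\cdots a_j^{n_j}$ with $n_i\ge1$ and $a_i\ne a_{i+1}$. For a coin
automaton $\A$, let $\Gamma$ be the set of such words for which there is $i\le j$
with
\[
n_1,\dots,n_i\ge2
\qquad\text{and}\qquad
(a_1,\chi(n_1))\cdots(a_i,\chi(n_i))\text{ leads $\A$ to }\top .
\]
This language is effectively regular. Excluding blocks of length one is what
controls the total bias: before the bias becomes large, such a block has a fair
chance of appearing.

\begin{lemma}
\label{lem-guard}
For $u\in\Sigma^*$, let $u'$ be the result of $k$ rounds of faults on $u$.
\begin{enumerate}
\item There is $\kappa\in(0,1)$, depending only on $\lambda$, such that
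$\val(\A)\le\frac14$ implies $\PR(u'\in\Gamma)\le1-\kappa$ for every $u$.
\item Let $w=a_1\cdots a_j$ be stutter-free with $\acc(w)>1-\eta$. There is $N_0$
such that $\PR(u'\in\Gamma)\ge1-\eta$ whenever $u$ has a prefix
$a_1^{n_1}\cdots a_j^{n_j}$ with all $n_i\ge N_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi>0$ be the probability that one message has exactly one descendant after
$k$ rounds. For $Z$ as in Lemma~\ref{lem-bias}, put $q(n)=\PR(Z\le1)$. From
$\PR(Z=0)=p_k^n$, $\PR(Z=1)=n\pi p_k^{n-1}$ and $p_k+\pi\le1$, we get
\[
p_k^n\le q(n),\qquad \PR(Z=1)\ge\pi q(n),\qquad \lim_{n\to\infty}q(n)=0 .
\]

1. Let $u=a_1^{n_1}\cdots a_j^{n_j}$ be factored into blocks. Let $Z^{(i)}$ be
the number of descendants of block $i$, and put $q_i=q(n_i)$. For $i\le j+1$, let
$B_i$ be the event that $Z^{(1)},\dots,Z^{(i-1)}\ge2$ and that
$(a_1,\chi(Z^{(1)}))\cdots(a_{i-1},\chi(Z^{(i-1)}))$ does not lead to $\top$.

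The bits $\chi(Z^{(l)})$ for $l<i$ are independent. By Lemma~\ref{lem-bias},
their joint law is within total variation distance $\sum_{l<i}q_l$ of the uniform
law. Hence
\[
\sum_{l<i}q_l\le\tfrac18
\quad\text{implies}\quad
\PR(B_i)\ge1-\tfrac18-\bigl(\tfrac14+\tfrac18\bigr)=\tfrac12 .
\]
If $\sum_{l\le j}q_l\le\frac18$, then $u'\notin\Gamma$ with probability at least
$\frac12$. Indeed, $\top$ is absorbing, so $B_{j+1}$ implies $u'\notin\Gamma$.

Otherwise, let $i^*$ be least with $\sum_{l\le i^*}q_l>\frac18$. For $i\le i^*$,
let $E_i$ be the event that $B_i$ holds, $Z^{(i)}=1$, and $Z^{(i+1)}\ge1$ if
$i<j$. On $E_i$, the $i$-th block of $u'$ has length one and the earlier blocks
do not lead to $\top$, so $u'\notin\Gamma$. The events $E_i$ are disjoint, and
$\PR(E_i)\ge\frac12\pi q_i(1-p_k)$. So $\kappa=\pi(1-p_k)/16$ works in both
cases.

2. Condition on the descendants of the part of $u$ after the prefix. If each of
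the $j$ factors has at least two descendants, these form the first $j$ blocks of
$u'$, except that the last block may be lengthened by a fixed number $e$ of
letters. Lemma~\ref{lem-bias} gives
$\PR(u'\in\Gamma)\ge\acc(w)-2\sum_{i\le j}q(n_i)$, and $q(n)\to0$.
\end{proof}

\subsection{The reduction}

Fix rationals $\alpha,\alpha'$ with
$\lambda<\alpha<\alpha'<\min(1,\lambda+\varepsilon)$. Fix $J\ge1$ such that
\[
m:=\alpha\bigl(1-2(1-\kappa)^J\bigr)>\lambda,
\]
and put $\eta=1/(4J)$. Like $k$ and $\chi$, the constants $\alpha,\alpha',J$ do
not depend on $\M$. They are built into the reduction, so $\lambda$ need not be
computable.

Given $\M$, take $\A$ from Theorem~\ref{th-CL} with this $\eta$. Choose $s$ such
that $n=\alpha s$ is an integer and $|\Sigma|+J(k+1)+n\le\alpha's$. The system
$S$ has channels $\word$ and $\tank$, both over $\Sigma$. It repeats the
following frame of $s$ steps.
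\begin{enumerate}
\item Send each letter of $\Sigma$ once on $\word$.
\item Perform $J$ \emph{tests}. A test consists of $k+1$ internal steps. It
\emph{passes} if, at the last of these steps, a guard finds the content of
$\word$ in $\Gamma$.
\item If some test failed, send $n$ copies of a fixed letter on $\tank$.
Otherwise, attempt $n$ times to receive a message from $\tank$. An attempt that
finds $\tank$ empty is a \emph{miss}, and leads to $\goal$.
\item Complete the frame with internal steps.
\end{enumerate}
This system is deterministic and has load at most $\alpha'$. Let $c_0$ be the
start of a frame with empty channels.

We analyze the variant $S'$ in which a miss is an internal step and the frames go
on. The two systems agree until the first miss. In $S'$, the evolution of $\word$
does not depend on $\tank$.

\begin{proposition}
\label{prop-det-no}
If $\M$ does not halt, then $\goal$ is avoided with positive probability from
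$c_0$, and $S$ has no finite attractor.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-guard}(1), each test passes with conditional probability at
most $1-\kappa$, whatever the history. So the conditional expected effect of a
frame of $S'$ on $\tank$ is at least $n(1-2(1-\kappa)^J)=ms$. Apply
Lemma~\ref{lem-drift}(2) with $h=0$. If a frame starts with enough messages in
$\tank$, then with probability at least $\frac12$ this channel is never empty. In
that case $S$ visits neither $\goal$ nor $F_0$, so Fact~\ref{fact-zero} rules out
a finite attractor.

Such a configuration is reached from $c_0$ with positive probability. It suffices
that, for a while, all messages on $\word$ are lost at once and no fault occurs
on $\tank$.
\end{proof}

\begin{proposition}
\label{prop-det-yes}
If $\M$ halts, then $\goal$ is reached almost surely from every configuration,
and $F_0$ is a finite attractor.
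\end{proposition}

\begin{proof}
We find $\gamma>0$ such that, from every configuration at the start of a frame,
a miss occurs with probability at least $\gamma$. This suffices. In a Markov
chain, a set reached from every state with probability at least $\gamma$ is
reached almost surely. In $\goal$ nothing is sent, so the channels then become
empty almost surely and stay empty.

Let $w=a_1\cdots a_j$ be stutter-free with $\acc(w)>1-\eta$, and take $N_0$ from
Lemma~\ref{lem-guard}(2). Put
\[
N_1=\max(2N_0,48js),\qquad C=\lceil84/\alpha\rceil,\qquad x=16jC .
\]
Let $T$ be a large multiple of $js$. It may depend on the starting configuration.

\emph{First stage: $w$ appears.} Divide the steps $0,\dots,T-1$ into $j$ equal
intervals. Let $E$ be the event that the following hold on $\word$ at time $2T$.
\begin{itemize}
\item The initial content has no descendant.
\item For each $i$, exactly one message sent in the $i$-th interval has
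descendants. It is an $a_i$, and it has at least $xT$ descendants.
\end{itemize}
There are $(T/(js))^j$ ways to choose these $j$ messages, and they give disjoint
events. Every message sent before time $T$ has age in $(T,2T]$ at time $2T$.
By~\eqref{eq-KY}, for large $T$, each chosen message has at least $xT$
descendants with probability at least $e^{-x/\lambda}/(4\lambda T)$. The other
messages sent before time $T$ all die out with probability at least
$p_T^T\ge e^{-2/\lambda}$. The initial content dies out with probability at least
$\frac12$. Hence
\[
\PR(E)\ge\gamma_0:=\frac{e^{-2/\lambda}}2
\Bigl(\frac{e^{-x/\lambda}}{4\lambda js}\Bigr)^j ,
\]
and $\gamma_0$ does not depend on the starting configuration.

Conditionally on the whole evolution of $\word$, the expected size of $\tank$
grows by at most one per step. For large $T$, it is thus at most $3T$ at time
$2T$. So with probability at least $\gamma_0/2$, the event $E$ holds and $\tank$
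has at most $6T$ messages at time $2T$. We now restart the clock from such a
configuration. The content of $\word$ begins with $j$ families that spell $w$,
each of size at least $xT$.

\emph{Second stage: $\tank$ is drained.} Consider a frame at whose start each of
the $j$ families has at least $N_1$ members. By~\eqref{eq-max}, the probability
that one of them falls below $N_0$ during the frame is at most
$4js/N_1\le\frac1{12}$. By Lemma~\ref{lem-guard}(2), the probability that some
test fails is then at most $\frac1{12}+J\eta=\frac13$.

Let $U$ be the size of $\tank$, plus $n$ as long as no miss has occurred in this
stage. Let $\nu$ be the number of frames completed before the first frame that
starts after a miss, or with some family smaller than $N_1$. Faults do not change
the expectation of $U$. In each of the first $\nu$ frames, the rules increase $U$
by $n$ if some test fails, and decrease it by at least $n$ otherwise. So $U$
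decreases by at least $n/3$ in conditional expectation. Since $U\ge0$, we get for
$T\ge n$
\[
\E[s\nu]\le\frac{3s(6T+n)}{n}\le\frac{21T}{\alpha},
\qquad\text{hence}\qquad
\PR(s\nu>CT)\le\tfrac14 .
\]
By~\eqref{eq-max}, some family falls below $xT/2$ within $CT$ steps with
probability at most $4jC/x=\frac14$. Moreover $xT/2\ge N_1$ for large $T$. With
probability at least $\frac12$, the stage therefore ends because of a miss. We
can take $\gamma=\gamma_0/4$.
\end{proof}

Propositions~\ref{prop-det-no} and~\ref{prop-det-yes} prove
Theorem~\ref{th-det}. Alice wins in this reduction exactly when $\M$ halts, and
in Theorem~\ref{th-free} exactly when it does not.

\begin{corollary}
Fix a rational $\lambda=\lambda'\in(0,\frac12)$ and $\varepsilon>0$. For systems
with regular guards and load at most $\lambda+\varepsilon$, almost-sure
reachability is neither recursively enumerable nor co-recursively enumerable,
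even when Bob is the only player.
\end{corollary}

\section{Concluding remarks}

When losses and duplications have the same probability
$\lambda\in(0,\frac12)$, almost-sure generalized B\"uchi games on channel systems
with regular guards are decidable up to load $\lambda$, and undecidable under
every larger bound. In particular, the condition $\lambda'<\lambda$ under which
\cite{BS13} solves these games for all systems cannot be relaxed to
$\lambda'\le\lambda$. The two cases have the same possible runs when
$\lambda'>0$, so the undecidability is due to the probabilities alone.

Our first reduction needs a player and a rational fault rate, and our second one
needs guards that count modulo $2$ or $4$. We do not know whether almost-sure
reachability is decidable in the critical case for the guard-free Markov chains
of~\cite{ABRS05}, or for guard-free systems with Alice as the only player. We also
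leave open the exact degree of undecidability of the general problem.

\begin{thebibliography}{99}

\bibitem{ABAMS08}
P.~A. Abdulla, N.~Ben Henda, L.~de Alfaro, R.~Mayr and S.~Sandberg.
Stochastic games with lossy channels. In \emph{Proc.\ FoSSaCS}, 2008.

\bibitem{ABRS05}
P.~A. Abdulla, N.~Bertrand, A.~Rabinovich and Ph.~Schnoebelen.
Verification of probabilistic systems with faulty communication.
\emph{Information and Computation} 202(2), 2005.

\bibitem{ACMS14}
P.~A. Abdulla, L.~Clemente, R.~Mayr and S.~Sandberg.
Stochastic parity games on lossy channel systems.
\emph{Logical Methods in Computer Science} 10(4), 2014.

\bibitem{AN72}
K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem{BBS06}
C.~Baier, N.~Bertrand and Ph.~Schnoebelen.
A note on the attractor-property of infinite-state Markov chains.
\emph{Information Processing Letters} 97(2), 2006.

\bibitem{BBS07}
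C.~Baier, N.~Bertrand and Ph.~Schnoebelen.
Verifying nondeterministic probabilistic channel systems against
$\omega$-regular linear-time properties.
\emph{ACM Transactions on Computational Logic} 9(1), 2007.

\bibitem{BSW69}
K.~A. Bartlett, R.~A. Scantlebury and P.~T. Wilkinson.
A note on reliable full-duplex transmission over half-duplex links.
\emph{Communications of the ACM} 12(5), 1969.

\bibitem{BBBFV}
N.~Bertrand, P.~Bouyer, T.~Brihaye, P.~Fournier and P.~Vandenhove.
Decisiveness for countable MDPs and insights for NPLCSs and POMDPs.
Extended version, arXiv:2008.10426.

\bibitem{BS13}
N.~Bertrand and Ph.~Schnoebelen.
Solving stochastic B\"uchi games on infinite arenas with a finite attractor.
In \emph{Proc.\ QAPL}, 2013. arXiv:1207.4577.

\bibitem{CL89}
A.~Condon and R.~J. Lipton.
On the complexity of space bounded interactive proofs.
In \emph{Proc.\ FOCS}, 1989.

\bibitem{Dur19}
R.~Durrett. \emph{Probability: Theory and Examples}, fifth edition.
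Cambridge University Press, 2019.

\bibitem{FHY23}
A.~Finkel, S.~Haddad and L.~Ye.
About decisiveness of dynamic probabilistic models.
In \emph{Proc.\ CONCUR}, 2023. arXiv:2305.19564.

\bibitem{Lam60}
J.~Lamperti. Criteria for the recurrence or transience of stochastic process,~I.
\emph{Journal of Mathematical Analysis and Applications} 1, 1960.

\bibitem{vN51}
J.~von Neumann. Various techniques used in connection with random digits.
\emph{National Bureau of Standards Applied Mathematics Series} 12, 1951.

\bibitem{Pak71}
A.~G. Pakes. On the critical Galton--Watson process with immigration.
\emph{Journal of the Australian Mathematical Society} 12, 1971.

\bibitem{Rot24}
G.~Rote. Probabilistic finite automaton emptiness is undecidable.
arXiv:2405.03035, 2024.

\bibitem{SNLA24}
D.~Stan, M.~Najib, A.~W. Lin and P.~A. Abdulla.
Concurrent stochastic lossy channel games.
In \emph{Proc.\ CSL}, 2024. arXiv:2311.17037.

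\bibitem{Zub72}
A.~M. Zubkov. Life-periods of a branching process with immigration.
\emph{Theory of Probability and its Applications} 17(1), 1972.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem-schedule}}

For $k\ge1$ put $\ell_k=-\log p_k$. This sequence is positive and decreasing, and
$\ell_k\sim1/(\lambda k)$ by~\eqref{eq-KY}. Let $X_t$ be the size of the channel.
Fix $T\ge1$, and for $t<T$ put
\[
A_t=\sum_{j<t}\ell_{T-j}\,\xi_j,
\qquad
M_t=p_{T-t}^{X_t}\,e^{A_t}.
\]
If $t<\tau$ and $t+1<T$, then
\[
\E\bigl[p_{T-t-1}^{X_{t+1}}\bigm|\F_t\bigr]
=f(p_{T-t-1})^{X_t+\xi_t}=p_{T-t}^{X_t+\xi_t}.
\]
So $M$, stopped at $\tau$, is a nonnegative martingale. Since $X_\tau=0$, we
obtain
\begin{equation}
\label{eq-mart}
\sum_{t<T}\PR(\tau=t)\,e^{A_t}\le M_0=p_T^x\le1 .
\end{equation}
As $A_t\ge-T\ell_1$, this shows that $\PR(\tau<T)\to0$ as $x\to\infty$, for each
fixed $T$. It remains to bound the probability of large finite values of $\tau$,
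uniformly in $x$.

Fix $\kappa\in(1,m/\lambda)$. Let $n$ be large and put $L=\lceil n^\beta\rceil$.
Split $[n,2n)$ into $O(n/L)$ intervals of at most $L$ integers each. For such an
interval $I$, take $T=\min I+2L$, so that $L<T-t\le2L$ for all $t\in I$. Write
\[
A_t=m\sum_{k=T-t+1}^{T}\ell_k+\sum_{j<t}\ell_{T-j}(\xi_j-m).
\]
The first term is at least $m\sum_{k=2L+1}^{n}\ell_k\ge\kappa\log(n/L)-O(1)$.
Since $\ell$ is monotone, summation by parts bounds the absolute value of the
second term by
\[
2\ell_L\max_{j\le t}\Bigl|\sum_{i<j}(\xi_i-m)\Bigr|=O(n^\beta/L)=O(1).
\]
Now~\eqref{eq-mart} gives $\PR(\tau\in I)=O((L/n)^\kappa)$. Therefore
\[
\PR(n\le\tau<2n)=O\bigl(n^{-(1-\beta)(\kappa-1)}\bigr),
\]
with a constant that does not depend on $x$. These bounds are summable over the
powers of two, which completes the proof.\qed

\section{Proof of Lemma~\ref{lem-drain}}

Let $Y_n$ be the number of messages after $n$ moves, so that $Y_0=y$. Given
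$Y_n=z\ge1$, the variable $Y_{n+1}$ has mean $\mu=z-1$ and variance
$2\lambda s\mu$. Thus $Y_n+n$, stopped at $\tau$, is a martingale, and
$\E\tau\le y$.

By the weighted inequality of arithmetic and geometric means,
$v^{1+\theta}\le(1-\theta)v+\theta v^2$ for all $v\ge0$. For $z\ge2$, we apply
this to $v=Y_{n+1}/\mu$ and use $2\lambda s\theta=\lambda<\frac12$:
\[
\E\bigl[Y_{n+1}^{1+\theta}\bigm|Y_n=z\bigr]
\le\mu^\theta(\mu+2\lambda s\theta)
\le z^{1+\theta}-\tfrac12z^\theta .
\]
The final bound also holds for $z=1$, where $Y_{n+1}=0$. Summing over the moves
gives $\E\sum_{n<\tau}Y_n^\theta\le2y^{1+\theta}$.

Finally, $\tau^{1+\theta}\le(1+\theta)\sum_{n<\tau}(\tau-n)^\theta$. On the event
$n<\tau$, the Markov property, the bound on $\E\tau$ and Jensen's inequality give
$\E[(\tau-n)^\theta\mid Y_0,\dots,Y_n]\le Y_n^\theta$. Hence
\[
\E\tau^{1+\theta}\le2(1+\theta)\,y^{1+\theta}\le4y^{1+\theta},
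\]
as claimed.\qed

\end{document}
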